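\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{enc}{Encoding}

\title{Tight Clause Bounds for Encodings That Propagate the Mergers of Selection Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Clause Bounds for Mergers of Selection Networks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cardinality constraints are often translated to CNF through selection networks, at three or six clauses per comparator. Karpi\'nski and Piotr\'ow reduced the pairwise merger with $k$ outputs, $k$ a power of two, to $\frac12k\log k$ comparators. We prove that every sound CNF formula in which unit propagation derives the true outputs of this merger from its true inputs has at least $k\log k-2.45k$ clauses. If long clauses are allowed, then $(1+o(1))k\log k$ clauses suffice, even to propagate both truth values and preserve arc-consistency. We also show that the mergers of an odd-even sorter gain almost nothing by sharing clauses. Consequently, for $k\ge n^{1/2+\varepsilon}$, the smallest encoding that propagates the outputs of all mergers in the $n$-input network of Karpi\'nski and Piotr\'ow has $(\frac12+o(1))\,n\log^2(k^2/n)$ clauses, or $2+o(1)$ per comparator.
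\end{abstract}

\section{Introduction}

A common way to encode $x_1+\dots+x_n<k$ is to count the true inputs in unary, by repeatedly merging sorted sequences. The totalizer of Bailleux and Boufkhad \cite{bb} spends quadratically many clauses on a merger. E\'en and S\"orensson \cite{es} use Batcher's networks \cite{batcher} instead. The \emph{full encoding} of a comparator has six clauses, and As\'in et al.\ \cite{asin} observed that a \emph{half encoding} with three is enough for an inequality. Codish and Zazon-Ivry \cite{cz} brought in pairwise networks. Karpi\'nski and Piotr\'ow \cite{kp} gave a pairwise merger with $\frac12k\log k$ comparators and proved that the half encoding of any selection network preserves arc-consistency. Later work obtains further savings by encoding small subnetworks directly \cite{abio,kp2}.

We ask how small such formulas can become. The arc-consistency proof in \cite{kp} starts from \emph{forward propagation}: unit propagation derives the true outputs from the true inputs. Our lower bounds assume only this property and soundness. The formula need not come from a network, and its auxiliary variables and clause lengths are unrestricted. For $n$ and $k$ powers of two we prove the following.

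\begin{enumerate}
\item A pairwise merger needs $k\log k-2.45k$ clauses (Theorem~\ref{thm:one}), and $k\log k+k$ clauses suffice. The half encoding in \cite{kp} has $\frac32k\log k$.
\item Propagating zeros as well as ones, as equality constraints require, does not change the leading term: $k\log k+O(k\log\log k)$ clauses suffice (Theorem~\ref{thm:two}). The full encoding has $3k\log k$.
\item A formula that propagates the outputs of all mergers of an $m$-input odd-even sorter, that is, all counters of a balanced totalizer, has at least $(\frac12-o(1))m\log^2m$ clauses (Theorem~\ref{thm:tree}).
\item If the outputs of all mergers must be propagated, then the optimum for both selection networks constructed in \cite{kp} is $2+o(1)$ clauses per comparator. This holds for the bitonic network as $k\to\infty$, and for the improved pairwise network when $k\ge n^{1/2+\varepsilon}$ with $\varepsilon>0$ fixed (Theorem~\ref{thm:net}).
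\end{enumerate}

The upper bounds use clauses of unbounded length. The requirement on intermediate mergers in items 3 and 4 cannot be dropped, because AKS networks \cite{aks} produce the final outputs with $O(n\log k)$ clauses.

The published clause lower bounds for cardinality constraints that we know of are linear. They are due to Ku\v{c}era, Savick\'y and Vorel \cite{ksv} and to Krapivin, Przybocki and Subercaseaux \cite{kps}, and concern formulas without sorted outputs. The closest work is on monotone circuits. Lamagna \cite{lamagna} proved that merging needs $\Omega(k\log k)$ gates, and Miltersen, Paterson and Tarui \cite{mpt} found the leading constant for both gates and comparators. These bounds do not count clauses: one clause can contain any number of conjunctions, and the order of propagation can depend on the input. The general translation of unit propagation into monotone circuits \cite{bknw} has polynomial overhead.

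From \cite{mpt} we take the idea of measuring the entropy of a random merging pattern. We combine it with the random choice argument behind Hansel's lemma \cite{hansel}. The new steps are an inequality of Kraft's type for clauses, and a form of it that telescopes along a tree of mergers.

Section 2 fixes the definitions, and Section 3 gives the smaller encodings. Sections 4 and 5 prove the lower bounds for one merger and for a tree of mergers. Section 6 applies them to whole selection networks.

\section{Preliminaries}

Logarithms are binary, and $n,k,m$ are powers of two. We identify a 0-1 vector with the set of its ones, write $S+x$ for $S\cup\{x\}$, and abbreviate unit propagation to UP. The number of clauses of $\phi$ is $|\phi|$. A comparator with inputs $a,b$ has upper output $a\vee b$ and lower output $a\wedge b$.

\begin{definition}[specification]
A specification consists of input variables $X$, output variables $Y$, a family of \emph{admissible} subsets of $X$ that includes $X$, and a monotone map $f$ from admissible sets to subsets of $Y$, with $f(X)=Y$.
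\end{definition}

\begin{definition}[encodings]
Let $\phi$ be a CNF formula over $X$, $Y$ and auxiliary variables. Consider the following conditions, for all admissible $S$.
\begin{description}
\item[(S)] $\phi$ has a model whose true inputs are exactly $S$ and whose true outputs are exactly $f(S)$.
\item[(F1)] If $S$ is set to 1, then UP sets $f(S)$ to 1.
\item[(F0)] If $X\setminus S$ is set to 0, then UP sets $Y\setminus f(S)$ to 0.
\end{description}
Consider also the following, whenever $S$ and $S+x$ are admissible and $y\in f(S+x)\setminus f(S)$.
\begin{description}
\item[(B1)] If $S$ is set to 1 and $y$ to 0, then UP sets $x$ to 0.
\item[(B0)] If $X\setminus(S+x)$ is set to 0 and $y$ to 1, then UP sets $x$ to 1.
\end{description}
We call $\phi$ a \emph{forward} encoding if it satisfies (S) and (F1), a \emph{one-sided} encoding if it also satisfies (B1), and a \emph{two-sided} encoding if it satisfies all five conditions.
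\end{definition}

By the soundness condition (S), none of these runs of UP reaches a conflict. The half encoding of a comparator is one-sided, and the full encoding is two-sided. If $\phi$ is a forward encoding of a selection network with outputs $y_1,\dots,y_k$, then $\phi\wedge\neg y_k$ encodes $x_1+\dots+x_n<k$. Condition (B1) then gives arc-consistency: once $k-1$ inputs are true, UP makes the others false. Conditions (F0) and (B0) do the same for lower bounds on the sum.

\begin{definition}[mergers]
Let $S(a,b)=\{l_1,\dots,l_a,r_1,\dots,r_b\}$ and $k\ge2$. In each specification below the outputs are $y_1,\dots,y_k$, and $y_j\in f(S)$ iff $|S|\ge j$.
\begin{itemize}
\item The \emph{pairwise merger} $PM_k$ admits $S(a,b)$ for $0\le b\le a\le k$ and $b\le k/2$.
\item The \emph{plain merger} $M_k$ admits $S(a,b)$ for $0\le a,b\le k/2$.
\item The \emph{bitonic merger} $BM_k$ has $k$ inputs arranged in a cycle. It admits all cyclic intervals, including the empty and the full one.
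\end{itemize}
\end{definition}

We use these known networks. The splitter $split^k$ compares line $i$ with line $i+k/2$ for each $i\le k/2$. It turns a cyclic interval into two halves that are cyclic intervals, with the left half full or the right half empty \cite{batcher}. Applied recursively, it gives $bit\_merge^k$, which computes $BM_k$ in $\log k$ layers of $k/2$ comparators. The sorter $oe\_sort^m$ sorts both halves recursively and then applies a network for $M_m$. It has $\frac m4(\log^2m-\log m+4)-1$ comparators \cite{batcher}. The network $pw\_hbit\_merge$ computes $PM_k$ with $\frac12k\log k$ comparators \cite[Theorem 3]{kp}.

\begin{lemma}\label{lem:comp}
Cut a comparator network into consecutive parts. Suppose each part has a two-sided encoding with its own auxiliary variables, which admits every vector the part can receive and has as outputs all wires of the part that are used later. Then the conjunction is a two-sided encoding of the network, for any choice of outputs among the outputs of the parts.
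\end{lemma}

\begin{proof}
Conditions (S), (F1) and (F0) follow by induction over the parts. A comparator with exactly one changed input has exactly one changed output. So the wires whose values differ on $S$ and $S+x$ form one path from $x$, and $y$ lies on it. The path contains at most one input of each part. After forward propagation, apply (B1), or (B0), to the parts on this path in reverse order. \qed
\end{proof}

\section{Smaller encodings of mergers}

The first construction is the half encoding with all lower outputs removed by variable elimination, a standard preprocessing step \cite{eb}. For a set $T$ of variables, $T\Rightarrow v$ is the clause saying that their conjunction implies $v$.

\begin{enc}\label{enc:one}
Give each wire $w$ a set $T(w)$ of variables.
\begin{enumerate}
\item For an input $x$, let $T(x)=\{x\}$.
\item For a comparator with input wires $a,b$, create a variable $c$ and the clauses $T(a)\Rightarrow c$ and $T(b)\Rightarrow c$. The upper output gets the set $\{c\}$ and the lower output gets $T(a)\cup T(b)$.
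\item For each output variable $y$, carried by a wire $w$, add $T(w)\Rightarrow y$.
\end{enumerate}
\end{enc}

\begin{lemma}\label{lem:two}
For a network with $s$ comparators and $t$ output variables, Encoding~\ref{enc:one} is one-sided and has at most $2s+t$ clauses. In particular, $PM_k$ and $BM_k$ have one-sided encodings with at most $k\log k+k$ clauses.
\end{lemma}

\begin{proof}
Give each variable the value of its wire on input $S$. By induction, a wire $w$ carries 1 iff all of $T(w)$ is true, and UP derives every true variable from $S$. This proves (S) and (F1).

For (B1), let $x=w_0,\dots,w_r$ be the path of wires that change between $S$ and $S+x$, up to the wire of $y$. Each $T(w_i)$ has exactly one variable $z_i$ that is false on $S$. This is clear for an input or an upper output. If $w_i$ is a lower output, then the other input of its comparator carries 1, so $z_i=z_{i-1}$. From $y=0$, UP derives $z_r=0$. At each upper output $w_i$, the clause $T(w_{i-1})\Rightarrow z_i$ passes the value 0 to $z_{i-1}$. Finally $z_0=x$. \qed
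\end{proof}

Zeros could be propagated by a second copy of this encoding, at twice the cost. We avoid that by cutting the merger into blocks. Ones need to be propagated in block $i+1$ only if block $i$ is full, and zeros in block $i-1$ only if block $i$ is empty. One formula can therefore do both jobs. The disjunctive switching of \cite{kps} has a similar aim, to pay for just one of several exclusive branches, but uses a different mechanism.

\begin{enc}[for $BM_k$, $k\ge4$]\label{enc:two}
Let $s$ be the least power of two with $s\ge\log k$, and let $m=k/s$. Below, $1\le i\le s$ and $1\le t\le m$.
\begin{enumerate}
\item Take the full encoding of the first $\log s$ layers of $bit\_merge^k$. Their outputs form $s$ blocks $u_{i,1},\dots,u_{i,m}$. Write $y_{i,t}$ for $y_{(i-1)m+t}$.
\item Add the unit clauses $g_0$ and $h_{s+1}$, and the clauses
\[ \textstyle\bigwedge_t u_{i,t}\Rightarrow g_i,\qquad \bigwedge_t\neg u_{i,t}\Rightarrow h_i. \]
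\item Take disjoint copies $\psi_0,\dots,\psi_{s+1}$ of the one-sided encoding of $BM_m$. The copy $\psi_j$ has inputs $p_{j,t}$ and outputs $q_{j,t}$.
\item Add the clauses
\begin{align}
g_{i-1}\wedge u_{i,t}&\Rightarrow p_{i-1,t}, & g_{i-1}\wedge q_{i-1,t}&\Rightarrow y_{i,t},\label{eq:pos}\\
h_{i+1}\wedge\neg u_{i,t}&\Rightarrow p_{i+1,t}, & h_{i+1}\wedge q_{i+1,t}&\Rightarrow\neg y_{i,m+1-t}.\label{eq:neg}
\end{align}
\end{enumerate}
\end{enc}

\begin{theorem}\label{thm:two}
Each of $BM_k$, $M_k$ and $PM_k$ has a two-sided encoding with at most $k\log k+2k\log\log k+O(k)$ clauses.
\end{theorem}

\begin{proof}
For $k=2$ use the full encoding, so let $k\ge4$. After step 1 every block is a cyclic interval. If a block contains a one, all earlier blocks are full. If it contains a zero, all later blocks are empty. The remaining layers sort each block. By Lemma~\ref{lem:comp}, it suffices to show that steps 2--4 are a two-sided encoding of these layers on such vectors $u$.

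(S). For $1\le i\le s$, make $g_i$ true iff block $i$ is full, and $h_i$ true iff it is empty. The copy $\psi_j$ is linked to block $j+1$ under the guard $g_j$, and to block $j-1$ under the guard $h_j$, where these blocks exist. At most one of its links has a true guard. If the first does, take a model of $\psi_j$ for the ones of block $j+1$. If the second does, take a model for the zeros of block $j-1$, which also form a cyclic interval. Otherwise take any model. A block has at least $t$ zeros iff it has fewer than $m+1-t$ ones, so (\ref{eq:pos}) and (\ref{eq:neg}) hold.

(F1) and (F0). If block $i$ contains a one, UP derives $g_{i-1}$ from the true inputs. Then (\ref{eq:pos}) and $\psi_{i-1}$ derive the true outputs of that block. If block $i$ contains a zero, UP derives $h_{i+1}$ from the false inputs. Then (\ref{eq:neg}) and $\psi_{i+1}$ derive its false outputs.

(B1). Let $x=u_{i,t}$ and $y=y_{i,t'}$. The blocks before $i$ are full in $S+x$, hence in $S$. So UP derives $g_{i-1}$ and copies the ones of block $i$ to $\psi_{i-1}$. From $y=0$ it derives $q_{i-1,t'}=0$, then $p_{i-1,t}=0$ by (B1) for $\psi_{i-1}$, and then $x=0$.

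(B0). The blocks after $i$ are empty in $S$, hence in $S+x$. So UP derives $h_{i+1}$ and copies the $m-t'$ zeros that block $i$ has in $S+x$ to $\psi_{i+1}$. From $y=1$ it derives $q_{i+1,m+1-t'}=0$, then $p_{i+1,t}=0$ by (B1) for $\psi_{i+1}$, and then $x=1$.

Since $m\log m\le k$, the number of clauses is at most
\[ 3k\log s+(2s+2)+(s+2)(m\log m+m)+4k=k\log k+2k\log s+O(k). \]

For $M_k$, list the inputs as $l_1,\dots,l_{k/2},r_{k/2},\dots,r_1$, so that the ones form a cyclic interval. For $PM_k$, first compare $l_i$ with $r_{k+1-i}$ for each $i>k/2$, as in \cite{kp}, using $3k$ clauses. The lines $l_1,\dots,l_k$ then carry the cyclic interval $\{1,\dots,a\}\cup\{k+1-b,\dots,k\}$, of size $\min(k,a+b)$. \qed
\end{proof}

\section{A lower bound for one merger}

Let $\phi$ be any forward encoding. By (S) it has a model in which all inputs and outputs are true. After negating some auxiliary variables throughout $\phi$, we may assume that all variables are true in this model. Starting from true inputs, UP then derives only positive literals, and it uses only clauses with exactly one positive literal. We call such a clause $T\Rightarrow v$ a \emph{rule}, with \emph{body} $T$ and \emph{head} $v$.

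For $A\subseteq X$, let $\Cl(A)$ be the least superset of $A$ closed under the rules. This is the set that UP derives from $A$. By (S) and (F1), $\Cl(S)\cap Y=f(S)$ for admissible $S$. For $A,B\subseteq X$ define
\[ R(B,A)=\{\text{rules whose body is contained in }\Cl(A)\text{ but not in }\Cl(B)\}. \]
This set grows with $A$ and shrinks as $B$ grows. For a chain $S_0\subseteq S_1\subseteq\cdots$, the sets $R(S_{i-1},S_i)$ are pairwise disjoint.

The next lemma says that an input that can trigger many different outputs must usually complete the bodies of many rules.

\begin{lemma}\label{lem:kraft}
Let $x\in X$, and let $A_0\subseteq\dots\subseteq A_h$ and $B_0\subseteq\dots\subseteq B_h$ be subsets of $X$ with $A_j\subseteq B_j+x$. Suppose there are variables $z_j\in\Cl(A_j)\setminus\Cl(B_j)$, for $0\le j\le h$, such that $z_j\in\Cl(B_{j+1})$ for $j<h$. Put $d_j=|R(B_j,A_j)|$ and $\delta=|R(B_h,A_0)|$. Then
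\[ \sum_{j=0}^h2^{-(d_j-\delta)}\le\delta+1,\qquad\text{and hence}\qquad\sum_{j=0}^h2^{-d_j}\le1. \]
\end{lemma}

\begin{proof}
Write $R_j=R(B_j,A_j)$. We have $x\notin\Cl(B_j)$, since otherwise $z_j\in\Cl(A_j)\subseteq\Cl(B_j)$. We first show:
\begin{quote}
$(*)$ For $i<j$, some rule in $R_i\cap R_j$ has its head in $\Cl(B_j)\setminus\Cl(B_i)$.
\end{quote}
The set $W=(\Cl(A_i)\cap\Cl(B_j))\setminus\Cl(B_i)$ contains $z_i$. It is disjoint from $A_i$, because $A_i\subseteq B_i+x$. In a derivation of $\Cl(A_i)$, let $v$ be the first element of $W$ to appear, and let $\rho$ be the rule that derives it. Since $v\notin\Cl(B_i)$, some $u$ in the body of $\rho$ is outside $\Cl(B_i)$. This $u$ appears before $v$, so $u\notin W$, and therefore $u\notin\Cl(B_j)$. Thus $\rho\in R(B_j,A_i)\subseteq R_i\cap R_j$, which proves $(*)$.

Call the $\delta$ rules of $R(B_h,A_0)$ \emph{old}. They belong to every $R_j$. The set of old rules with head in $\Cl(B_j)$ grows with $j$, so it takes at most $\delta+1$ values. Group the indices by this value. If $i$ and $j$ are in one group, then the rule given by $(*)$ is not old.

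Assign an independent fair bit to each rule that is not old. Let $E_j$ be the event that each such rule in $R_j$ has bit 1 exactly when its head is in $\Cl(B_j)$. Its probability is $2^{-(d_j-\delta)}$. By $(*)$, the events within a group are disjoint, so their probabilities sum to at most 1. Summing over the groups gives the first inequality. The second follows from $\delta+1\le2^\delta$. \qed
\end{proof}

A merging pattern is a lattice path in which each step increases $a$ or $b$ by one. For a random path, let $w_\gamma$ be the probability that it uses the edge $\gamma$. Call $\sum_\gamma w_\gamma\log(1/w_\gamma)$ its \emph{edge entropy}. For paths from the origin, this is the sum over $\sigma$ of the entropy of the $\sigma$-th edge.

\begin{lemma}\label{lem:paths}
(a) There is a random path from $(0,0)$ to $(k/2,k/2)$ with edge entropy at least $k\log\frac{k}{2e}$.
(b) There is a random path of $k$ steps from $(0,0)$, within $b\le a$, with edge entropy at least $k\log\frac{3k}{4e}$.
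\end{lemma}

\begin{proof}
Use P\'olya's urn: from $(a,b)$, increase $a$ with probability $\frac{a+1}{a+b+2}$, and otherwise increase $b$. By induction, the position after $\sigma$ steps is uniform on its $\sigma+1$ possible values. The $2\sigma$ possible edges of step $\sigma$ form $\sigma$ pairs of mirror images in the line $a=b$. Each edge of the $i$-th pair has probability $\frac{i}{\sigma(\sigma+1)}$.

(a) Run $h=k/2$ steps. Complete the path by its reflection in the line $a+b=h$. Step $\sigma\le h$ and its reflection each have entropy at least $\log\sigma$. The total is at least $2\log h!\ge2h\log(h/e)$.

(b) Run $k$ steps and replace each point by $(\max(a,b),\min(a,b))$. The edges of step $\sigma$ now have probabilities $\pi_i=\frac{2i}{\sigma(\sigma+1)}$, for $1\le i\le\sigma$. Their entropy is at least
\[ -\log\sum_i\pi_i^2=\log\frac{3\sigma(\sigma+1)}{2(2\sigma+1)}\ge\log\frac{3\sigma}4. \]
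Sum over $\sigma$ and use $k!\ge(k/e)^k$. \qed
\end{proof}

\begin{theorem}\label{thm:one}
Every forward encoding of $PM_k$ or $M_k$ has at least $k\log\frac k{2e}\ge k\log k-2.45k$ clauses.
\end{theorem}

\begin{proof}
Consider the lattice edges between admissible sets $S(a,b)$ with $a+b\le k$. For an edge $\gamma$ from $S$ to $S+x$, let $d_\gamma=|R(S,S+x)|$. Along any path these numbers sum to at most $|\phi|$. So $|\phi|\ge\sum_\gamma w_\gamma d_\gamma$ for the corresponding random path of Lemma~\ref{lem:paths}.

The edges that add a fixed input $x$ start at a strictly increasing chain of sets $B_0,\dots,B_h$. Lemma~\ref{lem:kraft} applies with $A_j=B_j+x$ and $z_j=y_{|A_j|}$. Summing over $x$ gives $\sum_\gamma2^{-d_\gamma}\le|X|$. Since $\sum_\gamma w_\gamma=k$, Jensen's inequality gives $\sum_\gamma w_\gamma\log(2^{-d_\gamma}/w_\gamma)\le k\log(|X|/k)$. Hence
\[ |\phi|\ge\sum_\gamma w_\gamma\log\frac1{w_\gamma}-k\log\frac{|X|}k. \]
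For $M_k$ use $|X|=k$ and Lemma~\ref{lem:paths}(a). For $PM_k$ use $|X|=3k/2$ and Lemma~\ref{lem:paths}(b). \qed
\end{proof}

\section{A lower bound for a tree of mergers}

Theorem~\ref{thm:one} cannot simply be summed over the mergers of a network, because one clause may serve several of them. Encoding~\ref{enc:two} shows that sharing clauses between two tasks can halve the size. The old rules of Lemma~\ref{lem:kraft} handle this difficulty. They will be the rules already counted lower in the tree, and $\delta$ of them save only $\log(\delta+1)$ new ones.

The set $P$ in the next theorem is needed for Section 6. For a single sorter or totalizer it is empty.

\begin{theorem}\label{thm:tree}
Let $\phi$ be a forward encoding, and let $P,Z\subseteq X$ be disjoint, with $|Z|=m\ge2$. Take a complete binary tree with leaves $Z$, and identify each node with its set of leaves. Suppose that for each internal node $\nu$ and each $1\le\sigma\le|\nu|$ there is a variable $y_{\nu,\sigma}$ such that, for all $S\subseteq Z$,
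\[ y_{\nu,\sigma}\in\Cl(P\cup S)\iff|S\cap\nu|\ge\sigma. \]
Then
\[ |R(P,P\cup Z)|\ge\tfrac12m\log^2m-m\log m\,(3+2\log\log m). \]
\end{theorem}

\begin{proof}
Let $c=|R(P,P\cup Z)|$. Order the elements of every node at random, from the leaves up. At a node $\nu$, interleave the orders of its two children by an independent path from Lemma~\ref{lem:paths}(a), with $k=|\nu|$. For $x\in\nu$, let $S_\nu(x)$ be the set of elements of $\nu$ that precede $x$. Define
\begin{gather*}
A_\nu(x)=P\cup S_\nu(x)\cup\{x\},\qquad B_\nu(x)=P\cup S_\nu(x)\cup(Z\setminus\nu),\\
d_\nu(x)=|R(B_\nu(x),A_\nu(x))|.
\end{gather*}
Thus $d_\nu(x)$ counts the rules whose bodies $x$ completes, whichever inputs of $Z\setminus\nu$ are true. As $\nu$ moves towards the root, $A_\nu(x)$ grows and $B_\nu(x)$ shrinks, so $d_\nu(x)$ does not decrease. At the root, the pairs $B_Z(x),A_Z(x)$ are the consecutive steps of a chain from $P$ to $P\cup Z$. Therefore, for every outcome,
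\begin{equation}\label{eq:sum}
\sum_{x\in Z}d_Z(x)=c.
\end{equation}

Fix an internal node $\nu$, and condition on the orders of its children. Let $x\in\nu$, let $\lambda$ be the child containing $x$, and let $h=|\nu|/2$. For $0\le j\le h$, let $L_j$ consist of the first $j$ elements of the other child. Put
\[ A_j=P\cup S_\lambda(x)\cup L_j\cup\{x\},\qquad B_j=P\cup S_\lambda(x)\cup L_j\cup(Z\setminus\nu). \]
Lemma~\ref{lem:kraft} applies with $z_j=y_{\nu,\,|S_\lambda(x)|+j+1}$. Here $A_0=A_\lambda(x)$ and $B_h=B_\lambda(x)$. So $\delta=d_\lambda(x)$, which is fixed by the conditioning.

Let $J_x$ be the number of elements of the other child that precede $x$ in $\nu$. Then $d_\nu(x)=d_{J_x}$. Writing $H$ for entropy, Jensen's inequality and Lemma~\ref{lem:kraft} give, under the conditioning,
\[ \E[d_\nu(x)-d_\lambda(x)]\ge H(J_x)-\log\sum_j2^{-(d_j-\delta)}\ge H(J_x)-\log(1+d_\lambda(x)). \]
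The pairs $(x,j)$ correspond bijectively to the lattice edges at $\nu$, and $J_x=j$ iff the path uses that edge. So $\sum_{x\in\nu}H(J_x)$ is the edge entropy of the path, which is at least $|\nu|\log\frac{|\nu|}{2e}$.

Now sum over $x\in\nu$, remove the conditioning, and sum over all internal nodes. For each $x$ the differences telescope to at most $d_Z(x)$. Each $x$ lies in $\log m$ internal nodes, and $d_\lambda(x)\le d_Z(x)$. By (\ref{eq:sum}) and concavity of the logarithm,
\begin{align*}
c&\ge m\sum_{t=1}^{\log m}\bigl(t-\log(2e)\bigr)-\log m\cdot\E\sum_{x\in Z}\log(1+d_Z(x))\\
&\ge\tfrac12m\log^2m-2m\log m-m\log m\cdot\log(1+c/m).
\end{align*}
If $c\ge m\log^2m$, there is nothing to prove. Otherwise $\log(1+c/m)\le1+2\log\log m$, and the theorem follows. \qed
\end{proof}

The two lower bounds also apply to circuits in which conjunctions are free.

\begin{corollary}
Consider circuits of binary OR gates and any number of AND gates. Computing $PM_k$ or $M_k$ takes at least $\frac12k\log k-2k$ OR gates. Computing the outputs of all mergers of $oe\_sort^m$ takes at least $(\frac14-o(1))m\log^2m$ OR gates, which $oe\_sort^m$ attains asymptotically.
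\end{corollary}

\begin{proof}
In Encoding~\ref{enc:one}, treat OR gates as upper outputs and AND gates as lower outputs. A circuit with $s$ OR gates and $t$ outputs then gives a forward encoding with at most $2s+t$ clauses. Apply Theorem~\ref{thm:one} with $t=k$, or Theorem~\ref{thm:tree} with $t=m\log m$. \qed
\end{proof}

\section{Sizes of optimal encodings of selection networks}

We recall the bitonic and the improved pairwise selection networks of \cite{kp}. The network $bit\_sel^n_k$ applies $oe\_sort^k$ to $n/k$ consecutive blocks of inputs. It then merges the blocks with $O(n\log k)$ further comparators, so its size is $\frac14n\log^2k+O(n\log k)$.

The network $pw\_hbit\_sel^n_k$ is recursive. For $k=1$ it finds the maximum with $n-1$ comparators, and for $k=n>1$ it is $oe\_sort^n$. Otherwise it applies $split^n$, calls itself with parameters $(n/2,k)$ on the left half and $(n/2,k/2)$ on the right half, and ends with $pw\_hbit\_merge$. The estimate of its size in \cite{kp} is an upper bound, and we need the leading term. Write $z_+=\max(z,0)$ and
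\[ \Lambda=\bigl(\log(k^2/n)\bigr)_+. \]

\begin{lemma}\label{lem:size}
Let $m_1,\dots,m_r$ be the sizes of the sorters at which the recursion of $pw\_hbit\_sel^n_k$ stops. Then $\sum_im_i\log^2m_i=n\Lambda^2+O(n\log n)$, and only $O(n\log n)$ comparators lie outside these sorters. Hence the network has $\frac14n\Lambda^2+O(n\log n)$ comparators.
\end{lemma}

\begin{proof}
The splitters have at most $n/2$ comparators at each depth of the recursion, and the maximum networks have at most $n$ in total.

Define the \emph{ratio} of a call $(n',k')$ as $n'/k'$. A left call halves the ratio and a right call keeps it. The calls of ratio $2^i$ therefore form chains of right calls, and different chains act on disjoint lines. Their values of $n'$ sum to at most $2n$, so their values of $k'$ sum to at most $2n/2^i$. Summing over $i\ge1$, the pairwise mergers have at most $2n$ outputs in total, and at most $n\log k$ comparators.

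A uniformly random line follows independent fair choices between left and right. Extend these to an infinite sequence. Let $d=\log(n/k)$, and let $\tau$ be the time of the $d$-th left choice, with $\tau=0$ if $d=0$. Both the mean and the variance of $\tau$ are $2d$. The line ends in a sorter iff $\tau<\log n$, and that sorter has size $n/2^\tau$. Thus
\[ \sum_im_i\log^2m_i=n\,\E\,g(\log n-\tau),\qquad\text{where }g(z)=(z_+)^2. \]
For all $z$ and $\mu$ we have $0\le g(z)-g(\mu)-g'(\mu)(z-\mu)\le(z-\mu)^2$. Taking $\mu=\log n-2d=\log(k^2/n)$ shows that the expectation lies between $\Lambda^2$ and $\Lambda^2+2d$. The last claim follows from the size of $oe\_sort$. \qed
\end{proof}

\begin{definition}[merger specification]
The \emph{merger specification} of either network admits all input vectors. Its outputs are the $k$ selected outputs and the sorted outputs of every merger, including the mergers inside each $oe\_sort$.
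\end{definition}

The half and full encodings of the network are forward encodings of this specification. So is any formula obtained from them by replacing the clauses of each merger with another forward encoding of that merger.

\begin{theorem}\label{thm:net}
Let $4\le k\le n$. The minimum number of clauses in a forward encoding of the merger specification is
\begin{align*}
&\tfrac12n\log^2k\pm O(n\log k\log\log k)&&\text{for }bit\_sel^n_k,\\
&\tfrac12n\Lambda^2\pm O(n\log n\log\log n)&&\text{for }pw\_hbit\_sel^n_k.
\end{align*}
The same estimates hold for one-sided and for two-sided encodings.
\end{theorem}

\begin{proof}
In both networks the sorters act on disjoint intervals of lines $Z_1,\dots,Z_r$, listed from left to right. Put $m_i=|Z_i|$.

For the lower bound, let $P_i$ be the set of all inputs to the left of $Z_i$. Consider an input $P_i\cup S$ with $S\subseteq Z_i$. Only splitters can precede a sorter, and no splitter comparator has both of its lines in $Z_i$. So the splitters leave this vector unchanged, and the sorter on $Z_i$ receives $S$. Its mergers provide the variables required by Theorem~\ref{thm:tree}. Since $P_i\cup Z_i\subseteq P_{i+1}$, the sets $R(P_i,P_i\cup Z_i)$ are pairwise disjoint. Every forward encoding therefore has at least
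\[ \sum_i\Bigl(\tfrac12m_i\log^2m_i-m_i\log m_i\,(3+2\log\log m_i)\Bigr) \]
clauses.

For the upper bound, encode each merger inside a sorter by Theorem~\ref{thm:two}, and give all other comparators the full encoding. By Lemma~\ref{lem:comp} the result is two-sided. A sorter of size $m$ costs at most
\[ m\sum_{t=1}^{\log m}\bigl(t+2\log t+O(1)\bigr)=\tfrac12m\log^2m+O\bigl(m\log m\,(1+\log\log m)\bigr) \]
clauses. For $bit\_sel^n_k$, substitute $m_i=k$ and $r=n/k$ in both bounds. For $pw\_hbit\_sel^n_k$, use Lemma~\ref{lem:size}. \qed
\end{proof}

\section{Conclusions}

Among sound formulas with forward propagation, the pairwise merger has clause complexity $(1+o(1))k\log k$, for one truth value or for both. The half encoding of the merger in \cite{kp} can thus be reduced by a factor of $3/2$, and its full encoding by a factor of $3$, and asymptotically by no more. The same factors hold for the whole improved pairwise network when $k\ge n^{1/2+\varepsilon}$, provided the outputs of all mergers are propagated. In that range the leading term comes from the odd-even sorters at the bottom of the recursion, so a larger saving must give up some of their intermediate counts. For $k\le\sqrt n$, Theorem~\ref{thm:net} does not determine the leading term for this network.

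We have counted clauses, not literals, and make no claim about the running time of solvers. The lower bounds hold for every clause length, but the matching constructions use long clauses. The best leading constant for clauses of at most three literals remains open.

\end{document}
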